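\documentclass[12pt]{amsart}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title[Convergence of the Distributed Kaczmarz Algorithm]{A Short Convergence Proof for the Tree Based Distributed Kaczmarz Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 65F10, 15A06; Secondary: 68W15}
\keywords{Kaczmarz method, least squares, under-relaxation, distributed algorithms}

\begin{abstract}
The distributed Kaczmarz algorithm of Hegde, Keinert, and Weber solves a linear system whose equations are stored at the nodes of a tree. We give a short, self-contained proof of their convergence theorem. For every relaxation parameter $\omega\in(0,2)$ the iterates converge linearly. The limit is the solution of minimal norm if a solution exists, and in general it tends to a weighted least-squares solution as $\omega\to0$. The proof applies one telescoping sum twice, to the estimates and to their squared norms, and then uses only the contraction mapping principle and Cramer's rule. The iteration matrix is never computed.
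\end{abstract}
\maketitle

\section{Introduction}

Kaczmarz's method \cite{K37} approaches a solution of $A\vec x=\vec b$ by projecting an estimate onto the hyperplane of one equation after another. Hegde, Keinert, and Weber \cite{HKW} adapted it to equations held by the nodes of a rooted tree. An estimate travels from the root to the leaves and is corrected at each node on the way, and the results are averaged as they return. Their main theorem says that this iteration converges for every system, consistent or not, and identifies the limit.

We prove this theorem by adding up what the nodes do in one pass through the tree. Adding the changes in the squared norm shows that a pass is a strict contraction of the row space. Adding the changes in the estimate shows that, at the fixed point, the weighted sum of the corrections is zero. This last condition still makes sense when the relaxation parameter is $0$, and there it is exactly the normal equation of a least-squares problem.

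\subsection{Notation}

We work in $\mathbb C^d$ with the Euclidean inner product and norm. The rows $\vec a_v^{\,*}$ of $A$ are indexed by the nodes $v$ of a finite tree with root $r$, so that node $v$ holds the equation $\langle\vec x,\vec a_v\rangle=b_v$. As the Kaczmarz update requires, $\vec a_v\ne0$. Put
\[
H=\mathcal R(A^*)=\operatorname{span}\{\vec a_v\}=\mathcal N(A)^\perp,\qquad
\Pi_v\vec z=\frac{\langle\vec z,\vec a_v\rangle}{\|\vec a_v\|^2}\,\vec a_v,\qquad
\vec h_v=\frac{b_v}{\|\vec a_v\|^2}\,\vec a_v .
\]
Then $\Pi_v$ is an orthogonal projection, $\vec h_v$ lies in its range, and the equation at $v$ reads $\Pi_v\vec x=\vec h_v$. A consistent system has exactly one solution in $H$, its solution of minimal norm $\vec x^M$.

Let $\mathcal L$ be the set of leaves and $\mathcal C(v)$ the set of children of $v$. We write $u\preceq v$ if $v$ lies on the path from $r$ to $u$, and $u\prec v$ if also $u\neq v$. The edges carry weights $w(u,v)>0$, with $\sum_{u\in\mathcal C(v)}w(u,v)=1$ for $v\notin\mathcal L$. We give the nodes the positive weights
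\[
w_r=1,\qquad w_u=w(u,v)\,w_v\quad(u\in\mathcal C(v)).
\]

\subsection{The Distributed Kaczmarz Algorithm}

Fix a real parameter $\omega$ and an input $\vec x$. In the \emph{dispersion stage}, node $v$ receives a vector $\vec z_v$ and computes a \emph{correction} $\vec c_v$ and a new estimate $\vec x_v$:
\begin{equation}\label{Eq:disperse}
\vec c_v=\vec h_v-\Pi_v\vec z_v,\qquad \vec x_v=\vec z_v+\omega\vec c_v .
\end{equation}
The root receives $\vec z_r=\vec x$, and each child $u$ of $v$ receives $\vec z_u=\vec x_v$. For $\omega=1$, the vector $\vec x_v$ is the orthogonal projection of $\vec z_v$ onto the hyperplane of node $v$. The \emph{pooling stage} computes
\begin{equation}\label{Eq:pool}
\vec y_\ell=\vec x_\ell\quad(\ell\in\mathcal L),\qquad
\vec y_v=\sum_{u\in\mathcal C(v)}w(u,v)\,\vec y_u\quad(v\notin\mathcal L).
\end{equation}
The output of the pass is $\mathcal Q^\omega\vec x:=\vec y_r$, and the algorithm is $\vec x^{(n+1)}=\mathcal Q^\omega\vec x^{(n)}$. This is the iteration of \cite[Equations (18) and (19)]{HKW}.

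By construction, every vector in Equations (\ref{Eq:disperse}) and (\ref{Eq:pool}) is an affine function of $\vec x$ whose coefficients are polynomials in $\omega$, and it lies in $H$ when $\vec x$ does. Its linear part is obtained by setting $\vec b=0$.

\subsection{Related Work}

For the cyclic method, Tanabe \cite{T71} treated singular systems, and Censor, Eggermont, and Gordon \cite{CEG83} found the weighted least-squares limit as $\omega\to0$. See \cite{L91} for parallel results on the LMS algorithm. The tree algorithm can be viewed as string averaging \cite{CEH01}, with the paths from the root to the leaves as strings.

We know of two proofs for trees: the original one \cite{HKW}, and that of Borgard et al.\ \cite{B21}, which also allows certain node-dependent parameters larger than $2$. Both follow Natterer \cite{N86}. For consistent systems they use a chain of lemmas on the powers of a nonexpansive operator. For inconsistent systems they start afresh, writing each path in Successive Over-Relaxation (SOR) form, assembling the paths into block matrices, and locating the eigenvalues of the iteration matrix. The proof below omits all of these steps and quotes no result from these works.

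Our two applications of the telescoping sum have precedents. The strict decrease of the norm on the row space is Tanabe's idea. For trees it appears in \cite[Theorem 2]{HKW}, with $\omega=1$ and a unique solution, and as an intermediate step in \cite[Proposition 2.5]{B21}. Adding the steps around a limit cycle is used for cyclic compositions by Baillon, Combettes, and Cominetti \cite[proof of Theorem 2.8]{BCC14}. The SOR proofs also end by cancelling $\omega$ from a fixed point equation. Our contribution is to show that these observations, applied directly to the recursion, already give the whole theorem.

\section{Analysis of the Distributed Kaczmarz Algorithm}

In subsection \ref{ssec:all} we prove convergence for all systems at once. We identify the limit for consistent systems in subsection \ref{ssec:consistent}, and for inconsistent ones in subsection \ref{ssec:inconsistent}. These three subsections contain Theorems 2, 4, 11, and 14 and Corollary 12 of \cite{HKW}, and complete the proof of the main theorem. The later subsections are supplements.

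\subsection{Arbitrary Systems}\label{ssec:all}

We begin with the telescoping sum.

\begin{lemma}\label{L:sum}
The output of a pass is the convex combination $\mathcal Q^\omega\vec x=\sum_{\ell\in\mathcal L}w_\ell\vec x_\ell$. For every scalar or vector valued function $\varphi$ on $\mathbb C^d$,
\[
\sum_{\ell\in\mathcal L}w_\ell\,\varphi(\vec x_\ell)=\varphi(\vec x)+\sum_v w_v\bigl(\varphi(\vec x_v)-\varphi(\vec z_v)\bigr).
\]
\end{lemma}

\begin{proof}
For $v\notin\mathcal L$ we have $w_v=\sum_{u\in\mathcal C(v)}w_u$ and $w_v\vec y_v=\sum_{u\in\mathcal C(v)}w_u\vec y_u$. Expanding down to the leaves gives $w_v=\sum_{\ell\preceq v}w_\ell$, in particular $\sum_\ell w_\ell=1$, and $\vec y_r=\sum_\ell w_\ell\vec x_\ell$. Along the path to a leaf $\ell$,
\[
\varphi(\vec x_\ell)=\varphi(\vec x)+\sum_{v\succeq\ell}\bigl(\varphi(\vec x_v)-\varphi(\vec z_v)\bigr).
\]
Multiply by $w_\ell$ and sum over $\ell$.
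\end{proof}

\begin{theorem}\label{Th:contract}
For $0<\omega<2$, the linear part $\mathcal P^\omega$ of $\mathcal Q^\omega$ has norm $\alpha<1$ on $H$. Consequently, $\mathcal Q^\omega$ has exactly one fixed point $\vec x(\omega)$ in $H$, and for every $\vec x^{(0)}\in H$,
\[
\|\vec x^{(n+1)}-\vec x(\omega)\|\le\alpha\,\|\vec x^{(n)}-\vec x(\omega)\|\qquad(n\ge0).
\]
\end{theorem}

\begin{proof}
Run a pass with $\vec b=0$ from a unit vector $\vec x\in H$. Then $\vec c_v=-\Pi_v\vec z_v$, so $\|\vec x_v\|^2-\|\vec z_v\|^2=-\omega(2-\omega)\|\vec c_v\|^2$. Lemma \ref{L:sum} with the convex function $\varphi=\|\cdot\|^2$ gives
\begin{equation}\label{Eq:energy}
\|\mathcal P^\omega\vec x\|^2\le\sum_{\ell\in\mathcal L}w_\ell\|\vec x_\ell\|^2=1-\omega(2-\omega)\sum_v w_v\|\vec c_v\|^2 .
\end{equation}
If all corrections were zero, every node would receive $\vec x$ itself. Then $\Pi_v\vec x=0$ for all $v$, so $\vec x\perp H$, which is impossible. Hence $\|\mathcal P^\omega\vec x\|<1$ on the unit sphere of $H$, and $\alpha<1$ by compactness. For any $\vec b$, the remaining claims are the contraction mapping principle for $\mathcal Q^\omega:H\to H$.
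\end{proof}

\subsection{Consistent Systems}\label{ssec:consistent}

Here it suffices to exhibit the fixed point.

\begin{corollary}\label{C:consistent}
If $A\vec x=\vec b$ is consistent, then $\vec x(\omega)=\vec x^M$ for every $\omega\in(0,2)$.
\end{corollary}

\begin{proof}
On the input $\vec x^M\in H$ every correction is zero, so $\mathcal Q^\omega\vec x^M=\vec x^M$.
\end{proof}

If the solution is unique, then $H=\mathbb C^d$ and the initial estimate is unrestricted.

\subsection{Inconsistent Systems}\label{ssec:inconsistent}

The weighted least-squares functional of \cite[Equations (34) and (36)]{HKW} is
\[
F(\vec x)=\sum_v w_v\frac{|b_v-\langle\vec x,\vec a_v\rangle|^2}{\|\vec a_v\|^2}=\sum_v w_v\|\vec h_v-\Pi_v\vec x\|^2 .
\]
Its minimizers are the solutions of the normal equation
\begin{equation}\label{Eq:normal}
\sum_v w_v(\vec h_v-\Pi_v\vec x)=0 .
\end{equation}
The operator $M=\sum_v w_v\Pi_v$ satisfies $\langle M\vec z,\vec z\rangle=\sum_v w_v\|\Pi_v\vec z\|^2$, so it has kernel $\mathcal N(A)$ and is invertible on $H$. Thus Equation (\ref{Eq:normal}) has exactly one solution $\vec x^{LS}$ in $H$, and this is the minimizer of least norm.

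\begin{theorem}\label{Th:limit}
For any $\vec b$, the limit $\vec x(\omega)$ is a rational function of $\omega$ with no pole in $[0,2)$, and its value at $0$ is $\vec x^{LS}$. In particular,
\[
\vec x(\omega)=\vec x^{LS}+O(\omega)\qquad\text{as }\omega\to0 .
\]
\end{theorem}

\begin{proof}
Lemma \ref{L:sum} with $\varphi(\vec z)=\vec z$ gives $\mathcal Q^\omega\vec x=\vec x+\omega\sum_v w_v\vec c_v$. Consider the equation
\begin{equation}\label{Eq:balance}
\sum_v w_v\vec c_v=0
\end{equation}
for the unknown input $\vec x\in H$. In a basis of $H$, it is a square linear system whose coefficients and right side are polynomials in $\omega$.

For $0<\omega<2$ it says $\mathcal Q^\omega\vec x=\vec x$, so its only solution is $\vec x(\omega)$. For $\omega=0$ every node receives $\vec x$, so it is Equation (\ref{Eq:normal}), and its only solution is $\vec x^{LS}$. The determinant therefore has no zero in $[0,2)$, and Cramer's rule gives the result.
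\end{proof}

\subsection{Distributed Solutions}

The conclusions pass from the root to the other nodes. Let $\vec x_v^{(n)}$ and $\vec y_v^{(n)}$ be the estimates at $v$ in the pass with input $\vec x^{(n)}$.

\begin{corollary}\label{C:nodes}
Let $0<\omega<2$ and $\vec x^{(0)}\in H$. At every node $v$, the sequences $\vec x_v^{(n)}$ and $\vec y_v^{(n)}$ converge. Both limits are $\vec x^{LS}+O(\omega)$ as $\omega\to0$, and both equal $\vec x^M$ if the system is consistent.
\end{corollary}

\begin{proof}
The vectors $\vec x_v$ and $\vec y_v$ are polynomial in $(\omega,\vec x)$, and they equal $\vec x$ if $\omega=0$ or if $A\vec x=\vec b$. Now apply Theorem \ref{Th:contract}, Corollary \ref{C:consistent}, and Theorem \ref{Th:limit}.
\end{proof}

\subsection{Error Analysis}

The same identities give explicit constants once we bound how far the estimates move during a pass. This device is familiar from incremental gradient methods \cite{NB01}. For earlier rate estimates, see \cite{OZ15} for the cyclic method and \cite{BRZ18} for string averaging. Let $K$ be the depth of the tree, counted in edges, and let $\lambda>0$ be the least eigenvalue of $M$ on $H$.

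\begin{theorem}\label{Th:explicit}
For every $\omega\in(0,2)$,
\[
\alpha^2\le1-\frac{\lambda\,\omega(2-\omega)}{(1+K\omega)^2},\qquad
\|\vec x(\omega)-\vec x^{LS}\|\le\frac{2K\omega}{2-\omega}\sqrt{\frac{F(\vec x^{LS})}{\lambda}} .
\]
\end{theorem}

\begin{proof}
For a pass with input $\vec x$, put $s=(\sum_v w_v\|\vec c_v\|^2)^{1/2}$. The sum in $\vec z_v-\vec x=\omega\sum_{u\succ v}\vec c_u$ has at most $K$ terms. Also $\sum_{v\prec u}w_v\le Kw_u$, because each generation of descendants of $u$ has total weight at most $w_u$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Eq:drift}
\sum_v w_v\|\vec z_v-\vec x\|^2\le K\omega^2\sum_u\|\vec c_u\|^2\sum_{v\prec u}w_v\le(K\omega s)^2 .
\end{equation}

First let $\vec b=0$ and let $\vec x\in H$ be a unit vector. Since $\Pi_v\vec x=-\vec c_v-\Pi_v(\vec z_v-\vec x)$, the triangle inequality and Equation (\ref{Eq:drift}) give
\[
\sqrt\lambda\le\Bigl(\sum_v w_v\|\Pi_v\vec x\|^2\Bigr)^{1/2}\le(1+K\omega)s .
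\]
Substituting into Equation (\ref{Eq:energy}) proves the first bound.

Now let $\vec b$ be arbitrary, take $\vec x=\vec x(\omega)$, and put $\vec t_v=\vec h_v-\Pi_v\vec x^{LS}$. Then $\Pi_v(\vec z_v-\vec x^{LS})=\vec t_v-\vec c_v$. For $\varphi=\|\cdot-\,\vec x^{LS}\|^2$ it follows that
\[
\varphi(\vec x_v)-\varphi(\vec z_v)=2\omega\operatorname{Re}\langle\vec t_v,\vec c_v\rangle-\omega(2-\omega)\|\vec c_v\|^2 .
\]
Since $\varphi$ is convex and $\mathcal Q^\omega\vec x=\vec x$, Lemma \ref{L:sum} shows that the weighted sum of these differences is nonnegative. Hence $(2-\omega)s\le2\sqrt{F(\vec x^{LS})}$, by Cauchy--Schwarz.

Finally, subtracting Equation (\ref{Eq:balance}) from Equation (\ref{Eq:normal}) at $\vec x^{LS}$ gives $\sum_v w_v\Pi_v(\vec z_v-\vec x^{LS})=0$. For $\vec e=\vec x-\vec x^{LS}$ we obtain, using Equation (\ref{Eq:drift}),
\[
\langle M\vec e,\vec e\rangle=\sum_v w_v\langle\vec x-\vec z_v,\Pi_v\vec e\rangle\le K\omega s\,\langle M\vec e,\vec e\rangle^{1/2}.
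\]
Thus $\sqrt\lambda\,\|\vec e\|\le K\omega s$, which proves the second bound.
\end{proof}

\subsection{Extensions}

Adding a vector of $\mathcal N(A)$ to the input changes no correction. From an arbitrary $\vec x^{(0)}\in\mathbb C^d$, the iterates therefore converge to $\vec x(\omega)$ plus the orthogonal projection of $\vec x^{(0)}$ onto $\mathcal N(A)$.

We never used that $\Pi_v$ has rank one. If node $v$ holds a block $T_v\vec x=\vec b_v$ with $T_v$ onto, take
\[
\Pi_v=T_v^*(T_vT_v^*)^{-1}T_v,\qquad \vec h_v=T_v^*(T_vT_v^*)^{-1}\vec b_v .
\]
All statements and proofs then hold as written, with $F(\vec x)=\sum_v w_v\|\vec h_v-\Pi_v\vec x\|^2$.

\section{An Example}

A tree with three nodes shows that neither the order $O(\omega)$ nor the endpoint $2$ in Theorem \ref{Th:limit} can be improved in general.

\begin{example}
Let $d=1$. The root holds the equation $x=-1$, and its two children each hold $x=1$ and have weight $1/2$. On input $x$, the correction is $-1-x$ at the root and $1-x+\omega(1+x)$ at each leaf. Equation (\ref{Eq:balance}) becomes $\omega-(2-\omega)x=0$, so
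\[
x(\omega)=\frac{\omega}{2-\omega},\qquad x^{LS}=0 .
\]
Here $K=1$ and $\lambda=F(x^{LS})=2$. The second bound of Theorem \ref{Th:explicit} is thus exactly twice the true error, for every $\omega\in(0,2)$.
\end{example}

\end{document}
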